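\documentclass[twocolumn,prl]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\spec}{\mathop{\rm sp}}
\newcommand{\ran}{\mathop{\rm ran}}
\newcommand{\Sf}{\Sigma_{\rm free}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{On the spectrum of whitened heavy-tailed data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the limiting spectrum of any self-adjoint polynomial in the projections onto the row spaces of $k$ independent $N_i\times T$ data matrices. The entries are {\sc iid}, centred, with power-law tails of index $\mu>2$; $k$ is fixed and $N_i/T\to a_i\in(0,1)$. For $\mu>3$ the limit is the one given by free probability, even if the fourth moment is infinite. For $2+2/(r+1)<\mu<2+2/r$ it is still deterministic, but is given by finite rank perturbations of free projections, indexed by weighted trees with at most $r$ edges. We count the outliers, and show that those which appear at a marginal value of $\mu$ form a Poisson cluster process. For equal ratios $a<1-1/k$, the top eigenvalue of the sum of the projections follows an explicit staircase. When $\sum a_i<1$, two data sets have a single transition, whereas three already have one at every $\mu=2+2/r$, $r\ge2$.
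\end{abstract}

\maketitle

Free probability predicts more than the density of eigenvalues of large random matrices. Since the theorem of Haagerup and Thorbj\o rnsen \cite{HT}, it is known to locate the entire spectrum of every polynomial in independent Gaussian matrices, with no outlier left over. This property, called strong convergence, has found uses from operator algebras to expander graphs \cite{BC}. It also underlies a common practice in data analysis. Given several sets of time series, one whitens each of them, so that all that remains of the $i$th set is the projection $P_i$ onto the space that it spans. The eigenvalues of $P_1P_2P_1$ are the squared canonical correlations of the Random Singular Value problem \cite{Wachter,BLMP}, and the nonzero eigenvalues of $P_1+\dots+P_k$ are those of the block correlation matrix \cite{BHXZ}. An eigenvalue outside the free spectrum is read as evidence of a true dependence between the sets.

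Heavy tails can defeat this reading. Biroli, Bouchaud and Potters \cite{BBP} explained how a single large entry expels an eigenvalue from the bulk of a Wigner or covariance matrix, which gives a transition at the tail index $\mu=4$. Their picture has since been proved \cite{ABP,LY,Diaconu,Han}. Accordingly, strong convergence is known under a fourth moment, or in the absence of large entries \cite{Anderson,BvH}. The authors of \cite{BBP} expected similar behaviour for whitened data, and Yang \cite{Yang} proved the Tracy-Widom law for $P_1P_2P_1$ under a fourth order tail condition. But whitening erases the size of a large entry, which is what drives their mechanism. What replaces that mechanism, and what is the spectrum of a general polynomial in whitened data? We show that the relevant objects are trees of large entries, linked through shared rows and columns. A lone entry has no effect, and each new size of tree brings a new threshold. The closest work is that of Li, Lin, Liu, Xie and Zhao \cite{Stair} (see also \cite{LPZZ}). They found a staircase, with Poisson outliers at the steps, for the extreme eigenvalues of the sample correlation matrix, where each series is only divided by its own norm. Our Theorem 2 is an analogue of their result for full whitening. The main results are Theorem 1, which treats all polynomials and all spectral gaps at once, and Theorem 3, which shows that three independent random subspaces have infinitely many different limits in norm.

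Let $X_1,\dots,X_k$ be real matrices of sizes $N_i\times T$, with $k\ge2$ fixed and $N_i/T\to a_i\in(0,1)$. We stack them into one matrix $X$. Its columns are called dates and its rows series, and a row of $X_i$ has colour $i$. All entries are {\sc iid}, with mean zero, unit variance and
\be\label{tail}
{\mathbb P}(|x|>s)\sim (A/s)^\mu,\qquad \mu>2,\quad A>0 .
\ee
Let $P_i$ be the orthogonal projection onto the row space of $X_i$, and $P=(P_1,\dots,P_k)$. Throughout, $f$ is a fixed self-adjoint polynomial in $k$ non-commuting variables. The symbol $o(1)$ denotes a quantity whose operator norm tends to zero in probability as $T\to\infty$, and ``with high probability'' means with probability tending to one.

Let $p=(p_1,\dots,p_k)$ be free projections of traces $a_i$, for a faithful trace $\tau$ \cite{VDN}. They act on $\cH=L^2(\tau)$, where $\tau(\cdot)=\langle\Omega,\cdot\,\Omega\rangle$ for a unit vector $\Omega$. We write $\Sf=\spec f(p)$. Recall that if $a_1\le a_2$ and $a_1+a_2<1$, the spectrum of $p_1p_2p_1$ on the range of $p_1$ is $[t_-,t_+]$, with
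\be\label{wachter}
t_\pm=\left(\sqrt{a_2(1-a_1)}\pm\sqrt{a_1(1-a_2)}\right)^2<1 .
\ee
Given projections $\ell=(\ell_1,\dots,\ell_k)$ on a finite dimensional space $L$, define on $\cH\otimes L$
\be\label{model}
P_i^\ell=p_i\otimes1+\xi_i\xi_i^*\otimes\ell_i,\qquad
\xi_i=\frac{(1-p_i)\Omega}{\sqrt{1-a_i}} .
\ee
This is the projection onto $p_i\cH\otimes L+\Omega\otimes\ran\ell_i$.

By a {\em forest} $F$ we mean a finite bipartite forest whose vertices are dates $t$ and coloured series $j$, with a weight $s_{jt}>0$ on each edge. A {\em tree} is a connected forest, possibly a single vertex. We attach to $F$ the space $L$ with one orthonormal basis vector per vertex, and the projections $\ell_i$ onto
\be\label{ell}
{\rm span}\Big\{e_j+\sum_t s_{jt}e_t:\ j\mbox{ of colour }i\Big\}.
\ee
We then write $P^F$ for $P^\ell$. It is a direct sum over the components of $F$. Our candidate limits are the increasing compact sets
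\be
\Sigma_r=\mbox{closure of }\bigcup_F\spec f(P^F),
\ee
where $F$ runs over the trees with at most $r$ edges. A single date has $\ell=0$, so $\Sigma_r\supset\Sf$.

Two elementary facts will be used repeatedly. First, if $Y$ and $Y'$ have the same size and full row rank, the projections onto their row spaces satisfy
\be\label{lip}
\|P_Y-P_{Y'}\|\le \|Y-Y'\|/s_{\min}(Y),
\ee
where $s_{\min}$ is the smallest singular value. The vectors in (\ref{ell}) form a matrix with $s_{\min}\ge1$. Hence, for a given shape, $f(P^F)$ is a uniformly Lipschitz function of the weights, down to weight zero. Second, call {\em test function} a continuous $\varphi\ge0$ with compact support disjoint from $\Sf$. The operator $f(P^F)$ differs from $f(p)\otimes1$ by a rank at most proportional to the number of vertices of $F$, and the support of $\varphi$ meets finitely many gaps of $\Sf$. The rank of $\varphi(f(P^F))$ is therefore also at most proportional to the number of vertices.

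As in \cite{BBP}, we first solve an auxiliary problem, in which prescribed entries are added to a well-behaved matrix. Here there will be $o(T)$ such entries, of arbitrary size. Say that a real matrix $W$ of the size of $X$ is {\em light} if its entries are {\sc iid}, centred, of variance $1/T$, and either Gaussian or bounded by $CT^{-\kappa}$ for some fixed $\kappa>0$. We need two known theorems.

(a) Independent, uniformly distributed projections $Q_i$ of $\R^T$, of ranks $\sim a_iT$, converge strongly: for every polynomial $w$, one has $T^{-1}\tr w(Q)\to\tau(w(p))$ and $\|w(Q)\|\to\|w(p)\|$ in probability. The complex case is in \cite{CM}. The real case follows from the strong asymptotic freeness of GOE and deterministic matrices \cite{FSW}, since $Q_i$ is a continuous function of a Wishart matrix built from an off-diagonal block of a GOE matrix.

(b) Let $H=H_0+\sum Z_n$ be $d\times d$, with $H_0$ deterministic and the $Z_n$ independent and centred, all self-adjoint. Let $H'$ be the Gaussian matrix with the same mean and covariance. Brailovskaya and van Handel \cite{BvH} prove that, with probability at least $1-de^{-u}$, the Hausdorff distance between $\spec H$ and $\spec H'$ is at most
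\[
C\left(\sigma_*u^{1/2}+R^{1/3}\sigma^{2/3}u^{2/3}+Ru\right).
\]
Here $C$ is universal, $R$ is an almost sure bound on the $\|Z_n\|$, $\sigma^2=\|{\mathbb E}(H-H_0)^2\|$, and $\sigma_*^2$ is the largest variance of $\langle v,Hv'\rangle$ over unit vectors.

Call a square matrix {\em admissible} if it has a bounded number of blocks of size $O(T)$, each of them deterministic or a prescribed submatrix of $W$ or $W^*$. For a self-adjoint admissible matrix and bounded entries, $\sigma=O(1)$, $\sigma_*=O(T^{-1/2})$ and $R=O(T^{-\kappa})$. Taking $u=2\log T$, we see that its spectrum is within $o(1)$ of the one obtained with Gaussian $W$. For example, let $Y$ be an $n\times m$ submatrix of $W$ or $W^*$, with $n\le m$, and let
\[
K(Y)=\begin{pmatrix}1&Y^*\\ Y&0\end{pmatrix}.
\]
The eigenvalues of $K(Y)$ below $1$ are the numbers $(1-\sqrt{1+4s^2})/2$, with $s$ a singular value of $Y$. The usual Gaussian bound \cite{DS} thus carries over: all singular values of $Y$ satisfy
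\be\label{sv}
\big|s-\sqrt{m/T}\big|\le\sqrt{n/T}+o(1).
\ee

{\em Lemma 1 - Remove $o(T)$ prescribed rows from a light matrix $W$, and let $Q_i$ project onto the span of the remaining rows of colour $i$. Let $V:\R^n\to\R^T$ be a deterministic isometry with $n=o(T)$. For every polynomial $w$,}
\begin{eqnarray}
\|w(Q)\|&=&\|w(p)\|+o(1),\label{norm}\\
V^*w(Q)V&=&\tau(w(p))\,1+o(1),\label{iso}\\
T^{-1}\tr w(Q)&=&\tau(w(p))+o(1).\label{weak}
\end{eqnarray}

We may take $w$ self-adjoint. Eq.~(\ref{weak}) follows from (\ref{iso}) applied to one coordinate vector, because the diagonal entries of $w(Q)$ are bounded and identically distributed.

Suppose first that $W$ is Gaussian. Then (\ref{norm}) is (a). Moreover $M=w(Q)$ has the same law as $U^*MU$, with $U$ an independent uniform rotation. For real unit vectors $v,v'$, concentration on $SO(T)$ shows that $\langle Uv,MUv'\rangle$ is within $\epsilon$ of $\langle v,v'\rangle\tr M/T$, except with probability $Ce^{-c\epsilon^2T}$. A union bound over a $1/4$-net of the unit sphere of $\ran V$, which has $e^{o(T)}$ points, gives (\ref{iso}).

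For general $W$, let $H$ be $w(Q)$ or $V^*w(Q)V$. We use the linearization idea of \cite{HT}, in the form
\[
H=B\cK^{-1}B',
\]
with $B,B'$ deterministic and bounded, $\cK$ admissible, and $\|\cK^{-1}\|\le C$ with high probability. The identity has such a representation. So does $1-Q_i$: it is the upper left block of $K(Y_i)^{-1}$, where $Y_i$ collects the remaining rows of colour $i$, and (\ref{sv}) bounds this inverse. Sums are represented by $\cK_1\oplus\cK_2$, and products by
\[
\begin{pmatrix}\cK_1&-B_1'B_2\\0&\cK_2\end{pmatrix},
\]
whose inverse has $\cK_1^{-1}B_1'B_2\cK_2^{-1}$ as upper right block. This gives the representation of $H$. Now set
\[
\cL_z=\begin{pmatrix}z&B\\B'&\cK\end{pmatrix}.
\]
By Schur's formula, uniformly for bounded real $z$,
\[
s_{\min}(\cL_z)\le{\rm dist}(z,\spec H)\le C s_{\min}(\cL_z).
\]
Apply (b) to the self-adjoint matrix with off-diagonal blocks $\cL_z$ and $\cL_z^*$. It shows that $s_{\min}(\cL_z)$ changes by $o(1)$ when $W$ is made Gaussian. Using this on a finite grid of mesh $\epsilon$, we find that $\spec H$ moves by at most $C'\epsilon+o(1)$ in Hausdorff distance. Since $\epsilon$ is arbitrary, (\ref{norm}) and (\ref{iso}) follow from the Gaussian case. \eop

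The auxiliary problem can now be solved eigenvalue by eigenvalue. For a non-negative operator of finite rank, $\lambda_n$ denotes the $n$th largest eigenvalue, the list being completed by zeros.

{\em Lemma 2 - Let $F=F_T$ be a deterministic forest on $o(T)$ of the series and dates, with arbitrary weights. Let $D$ be deterministic, with $D_{jt}=\pm s_{jt}$ on the edges of $F$ and zero elsewhere. Let $W$ be light, and let $P$ be the projections built from a matrix $W+D+o(1)$. For every test function $\varphi$,}
\be\label{match}
\sup_n\left|\lambda_n[\varphi(f(P))]-\lambda_n[\varphi(f(P^F))]\right|=o(1).
\ee
{\em Moreover, each point of $\Sf$ is within $o(1)$ of $\spec f(P)$.}

Let $I$ and $J$ be the dates and the series of $F$. Since $D$ vanishes on the columns $I^c$, Eq.~(\ref{sv}) for these columns gives
\[
s_{\min}(W_i+D_i)\ge1-\sqrt{a_i}-o(1),
\]
however large the weights are. By (\ref{lip}), an error $o(1)$ in the data therefore changes $P_i$ by $o(1)$. Again by (\ref{sv}), $W_{JI}=o(1)$ and $W_{JI^c}=O+o(1)$, where the polar factor $O$ has orthonormal rows $O_j$. We may thus take the rows $J$ of the data to be $(D_{JI},O)$, and the other rows to be those of $W$.

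Because $F$ is a forest, one can choose signs on its vertices such that $\varepsilon_j\varepsilon_tD_{jt}=s_{jt}$. Define an isometry $V:L\to\C^T$ by $Ve_t=\varepsilon_te_t$ and $Ve_j=\varepsilon_jO_j$. Row $j\in J$ is then $\varepsilon_jV(e_j+\sum_ts_{jt}e_t)$. Hence $P_i$ projects onto $\ran Q_i+\ran V\ell_i$, where $Q_i$ comes from the rows outside $J$. These rows are independent of $V$, so Lemma 1 applies conditionally on $V$.

The difference $P_i-Q_i$ projects onto the range of $B_i=(1-Q_i)V\ell_i$, and $B_i^*B_i=(1-a_i)\ell_i+o(1)$ by (\ref{iso}). Consequently
\be\label{plant}
P_i=Q_i+\frac{(1-Q_i)V\ell_iV^*(1-Q_i)}{1-a_i}+o(1).
\ee
Eq.~(\ref{model}) is the same formula, without error term, with $Q_i$ replaced by $p_i\otimes1$ and $V$ by $\widehat V:u\mapsto\Omega\otimes u$. With these replacements (\ref{iso}) is exact too.

Let $h$ be a self-adjoint polynomial. Insert (\ref{plant}) in $h(P)$, expand, and replace each inner factor $V^*w(Q)V$ by $\tau(w(p))$. The same algebra applies to $h(P^F)$, and we obtain
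\begin{eqnarray*}
h(P)&=&h(Q)+Z\Gamma Z^*+o(1),\\
h(P^F)&=&h(p)\otimes1+\widehat Z\Gamma\widehat Z^*.
\end{eqnarray*}
Here $Z$ is the row of blocks $w(Q)V$, indexed by the words $w$ of length at most $\deg h$, and $\widehat Z$ is its counterpart. The block matrix $\Gamma$ is the same in both lines. Its blocks are fixed polynomials in $\ell$, so it is bounded. The nonzero singular values of $Z\Gamma Z^*$ are those of $(Z^*Z)^{1/2}\Gamma(Z^*Z)^{1/2}$, and $Z^*Z=\widehat Z^*\widehat Z+o(1)$ by (\ref{iso}). The ordered singular values of $Z\Gamma Z^*$ and $\widehat Z\Gamma\widehat Z^*$ therefore differ uniformly by $o(1)$.

Choose $h=q\circ f$, where the real polynomial $q$ is within $\epsilon$ of $\varphi$ on an interval containing the spectrum of $f$ for all tuples of projections. Then $\|h(p)\|\le\epsilon$, and $\|h(Q)\|\le\epsilon+o(1)$ by (\ref{norm}). The left side of (\ref{match}) is thus at most $4\epsilon+o(1)$, which proves (\ref{match}). Finally, $P_i-Q_i$ has rank $o(T)$. By (\ref{weak}), the eigenvalue distribution of $f(P)$ converges to the law of $f(p)$, whose support is $\Sf$. \eop

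Lemma 2 already shows why nothing happens at $\mu=4$. Take $W$ Gaussian, and let $F$ be a fixed forest whose series all have one colour. The $k-1$ other subspaces are independent and uniform. After a common uniform rotation, which does not affect the spectrum, all $k$ subspaces are independent and uniform. By (a) and (\ref{match}), $\varphi(f(P^F))=0$ for every test function. Thus
\be\label{mono}
\spec f(P^F)\subset\Sf\quad\mbox{if $F$ has only one colour.}
\ee
In particular $\Sigma_0=\Sigma_1=\Sf$.

Let us return to the heavy-tailed matrix $X$. Define a measure $m_r$ on trees with $r$ edges by giving to each coloured shape the density
\be\label{intensity}
\frac1{|{\rm Aut}|}\prod_{{\rm series}\ j}a_{{\rm colour}(j)}
\prod_{\rm edges}\frac{\mu A^\mu\,ds}{s^{1+\mu}},
\ee
where Aut is the group of automorphisms that preserve dates and colours. By the $r$th {\em plateau} we mean the range $\mu>3$ if $r=1$, and $2+2/(r+1)<\mu<2+2/r$ if $r\ge2$.

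{\em Theorem 1 - Assume (\ref{tail}). Let $r\ge1$, let $\varphi$ be a test function with support disjoint from $\Sigma_{r-1}$, and put $\Phi(F)=\tr\varphi(f(P^F))$ and $\gamma=1-r(\mu-2)/2$.}

{\em (i) If $\mu>2+2/r$, then $\varphi(f(P))=0$ with high probability.}

{\em (ii) If $\mu<2+2/r$, then $T^{-\gamma}\tr\varphi(f(P))$ converges in probability to $\int\Phi\,dm_r<\infty$.}

{\em (iii) If $\mu=2+2/r$, then $\tr\varphi(f(P))$ converges in law to $\sum\Phi(F)$, summed over a Poisson process of trees with intensity $m_r$.}

{\em On the $r$th plateau, $\spec f(P)$ converges in probability to $\Sigma_r$ in Hausdorff distance. In particular, the limit is $\Sf$ for all $\mu>3$.}

Choose $\kappa>0$ with $c=(1/2-\kappa)\mu-1>0$. Call an entry large if its modulus exceeds $b=T^{1/2-\kappa}$; this has probability $\pi=O(T^{-1-c})$. Let $D$ contain the large entries of $X/\sqrt T$, and let $\cF$ be the graph that they form, with weights $|D_{jt}|$ and without isolated vertices. This is a very sparse random graph \cite{ER}. Its expected number of cycles is at most $\sum_{n\ge4}(CT\pi)^n\to0$, and its expected number of subtrees with $n$ edges is $O(T^{1-cn})$. With high probability, $\cF$ is therefore a forest with at most $T^{1-c/2}$ vertices, whose components have at most $1/c$ edges.

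We decouple $D$ from the rest by resampling, as in \cite{LY,Aggarwal,Han}. Replace each large entry of $X$ by an independent copy conditioned not to be large. The resulting matrix $\widetilde X$ has {\sc iid} entries and is independent of $D$. Each row and column receives a bounded number of new entries, so $X/\sqrt T-\widetilde X/\sqrt T-D$ has norm $O(T^{-\kappa})$. The entries of $\widetilde X$ have mean $O(b\pi)$, whence $\|{\mathbb E}\widetilde X\|/\sqrt T=O(\sqrt Tb\pi)\to0$, and their variance tends to one. After centring and rescaling, and using (\ref{sv}), we get
\[
X/\sqrt T=W+D+o(1),
\]
with $W$ light and independent of $D$. Lemma 2 applies conditionally on $D$, with $F=\cF$.

Let $\psi$ be a test function equal to one on the support of $\varphi$, with support disjoint from $\Sigma_{r-1}$. Let $\cR$ be the rank of $\psi(f(P^\cF))$. By (\ref{match}) for $\psi$, we have $\lambda_{\cR+1}[\psi(f(P))]<1$ with high probability. Both $\varphi(f(P))$ and $\varphi(f(P^\cF))$ then have rank at most $\cR$, and (\ref{match}) for $\varphi$ gives
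\be\label{sum}
\tr\varphi(f(P))=\sum_{{\rm components}\ F}\Phi(F)+\cR\cdot o(1).
\ee

Deleting from a tree with at most $\max(r,1/c)$ edges all its edges of weight $\le\delta$ moves the spectrum by $O(\delta)$. Fix $\delta$ so small that this is less than the distance from $\Sigma_{r-1}$ to the support of $\psi$. A component can then contribute to $\cR$, or to the sum, only if it contains a subtree with $r$ edges, all of weight above $\delta$. There are $O(T^{r+1})$ positions for such a subtree, and each edge costs $O(T^{-\mu/2})$. Their expected number is $O(T^\gamma)$. Since each component contributes a bounded rank, $\cR/T^\gamma$ is tight. When $\gamma<0$ we get $\cR=0$ with high probability, which is (i).

Now let $\gamma\ge0$. The expected number of these subtrees that touch a further large entry is $O(T^\gamma\,T\pi)$, which is negligible compared to $T^\gamma$. We may thus keep in (\ref{sum}) only the components with exactly $r$ edges, all above $\delta$. Distinct components have disjoint vertices. Given the edges of $n$ disjoint trees, the probability that no other large entry touches them is $(1-\pi)^{O(T)}\to1$. Counting positions and using (\ref{tail}), we find that the $n$th factorial moment measure of these components, divided by $T^{n\gamma}$, converges weakly to $m_r^{\otimes n}$ restricted to weights above $\delta$. This measure is finite. The function $\Phi$ is bounded and continuous, and vanishes if some weight is $\le\delta$. For $\gamma>0$, the cases $n=1,2$ and Chebyshev's inequality give (ii). For $\gamma=0$, the method of factorial moments gives (iii).

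On the $r$th plateau, (i) with $r+1$ in place of $r$ confines the spectrum to any neighbourhood of $\Sigma_r$. Conversely, let $z\in\Sigma_r$. If $z\in\Sf$, Lemma 2 provides eigenvalues near $z$. Otherwise $z\in\Sigma_{r'}\setminus\Sigma_{r'-1}$ for some $2\le r'\le r$. If $\varphi$ is a narrow bump at $z$, then $\Phi$ is positive on a nonempty open set of trees with $r'$ edges, and (ii) provides eigenvalues near $z$. The compactness of $\Sigma_r$ ends the proof. \eop

The three regimes of \cite{BBP} thus recur at every level $r$. Note that $\Sigma_r$ does not depend on the law of the entries. The amplitude $A$ only affects the number of outliers.

For the block correlation matrix, the limit can be computed in closed form. Take $a_i=a<1-1/k$ for all $i$, and put
\[
\lambda_+=\big(\sqrt{1-a}+\sqrt{(k-1)a}\big)^2,\quad
\rho_c=1+\sqrt{\frac{(k-1)a}{1-a}} .
\]
Define $\Lambda(\rho)=\lambda_+$ for $\rho\le\rho_c$, and
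\be\label{Lambda}
\Lambda(\rho)=\rho+a\rho\,\frac{k-\rho}{\rho-1}\qquad(\rho>\rho_c).
\ee

{\em Theorem 2 - Let $\lambda_{\max}$ be the top eigenvalue of $P_1+\dots+P_k$, with $a_i=a<1-1/k$. On the $r$th plateau, $\lambda_{\max}\to\Lambda(\min(r,k))$ in probability. If $\mu=2+2/r$ with $2\le r\le k$, and $\max(r-1,\rho_c)<\rho<r$, then}
\be\label{marginal}
{\mathbb P}\big(\lambda_{\max}\le\Lambda(\rho)\big)\to
\exp\left[-\binom kr(aA^\mu)^r\,{\mathcal I}_r(\rho)\right],
\ee
{\em where ${\mathcal I}_r(\rho)$ is the integral of $\prod_{j=1}^r\mu s_j^{-1-\mu}ds_j$ over the positive weights such that}
\be\label{region}
\sum_{j=1}^r\frac{s_j^2}{\rho(1+s_j^2)-1}>1 .
\ee

The operator $S=\sum p_i$ has the free binomial law, and the top of its spectrum is $\lambda_+$. Let $y_c=\sqrt{(k-1)a(1-a)}$, which exceeds $a$, and parametrize $z>\lambda_+$ by
\be\label{zy}
z=1+(k-2)a+y+y_c^2/y,\qquad y>y_c .
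\ee
Set $\omega=y+1-a>1$ and $G=(z-S)^{-1}$. The Cauchy transform of $p_1$ at $\omega$ is $g=y/[\omega(\omega-1)]$, and (\ref{zy}) reads $z=k\omega-(k-1)/g$. Additivity of the $R$-transform and analytic continuation give $\tau(G)=g$.

By symmetry, $\langle\xi_i,G\xi_j\rangle$ takes one value $\alpha$ for $i=j$ and one value $\beta$ for $i\ne j$. The identity $\sum_j(1-p_j)=(k-z)+(z-S)$ yields
\begin{eqnarray*}
k(1-a)\alpha&=&1+(k-z)g,\\
\alpha+(k-1)\beta&=&1+(k-z)\alpha .
\end{eqnarray*}
Hence $\alpha=1/\omega$ and $\beta=(1-a)(1-\alpha)/y>0$.

On $\bigoplus_i\ran\ell_i$, define $Bu=\sum\xi_i\otimes u_i$ and $Uu=\sum u_i$. Then $\sum P_i^\ell=S\otimes1+BB^*$ and $UU^*=\sum\ell_i$. The point $z$ is an eigenvalue of $\sum P_i^\ell$ if and only if $1$ is an eigenvalue of
\[
B^*(G\otimes1)B=\alpha-\beta+\beta\,U^*U,
\]
that is, if and only if $1+y/(1-a)$ is an eigenvalue of $\sum\ell_i$. Substituting in (\ref{zy}), the top of $\Sf\cup\spec\sum P_i^\ell$ is $\Lambda(\|\sum\ell_i\|)$. Eq.~(\ref{zy}) also shows that $\Lambda$ is continuous and non-decreasing.

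A tree with at most $r$ edges carries at most $\min(r,k)$ colours, so $\|\sum\ell_i\|\le\min(r,k)$. This bound is approached by one date joined to $\min(r,k)$ series of distinct colours, with weights tending to infinity. Theorem 1 now gives the first claim.

For the second, a tree with $r$ edges has $\|\sum\ell_i\|>r-1$ only if it carries $r$ colours. It is then such a star, and there are $\binom kr$ shapes, without automorphisms. The nonzero eigenvalues of $\sum\ell_i$ are those of the Gram matrix
\[
\frac{\delta_{jj'}+s_js_{j'}}{\sqrt{(1+s_j^2)(1+s_{j'}^2)}},
\]
a rank one perturbation of a diagonal matrix with entries below one. At most one eigenvalue exceeds $1$, and it exceeds $\rho$ exactly when (\ref{region}) holds. The boundary of this region is a null set, so (\ref{marginal}) is the void probability of the Poisson process in Theorem 1 (iii). \eop

Eq.~(\ref{zy}) plays the role of the relation $\lambda=S+1/S$ of \cite{BBP}. For $k=2$, Eq.~(\ref{Lambda}) is the outlier formula found in \cite{BHPZ} for a true correlation $\rho-1$: a chance coincidence produces the same eigenvalue as a signal. As an example, take five independent data sets with $a=0.1$. The top eigenvalue tends to the free value $2.5$ for $\mu>3$. It jumps to $2.6$, $3.3$, $62/15$ and $5$ as $\mu$ falls below $3$, $8/3$, $5/2$ and $12/5$. The last value would normally mean that all five sets share a series.

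This staircase has at most $k-1$ steps, because the top eigenvalue of the sum is decided by stars. One may wonder whether, for fixed $k$, larger trees eventually stop producing anything new. The answer depends on $k$.

{\em Theorem 3 - (i) If $k=2$ and $a_1+a_2<1$, then $\Sigma_r=\Sigma_2$ for all $r\ge2$ and all $f$, while $\Sigma_2\neq\Sigma_1$ for some $f$.}

{\em (ii) If $k\ge3$ and $a_1+a_2+a_3<1$, then for every $r\ge2$ there is a self-adjoint polynomial $f$ in three variables with $\max\Sigma_r>\max\Sigma_{r-1}$. The limit of the top eigenvalue of $f(P_1,P_2,P_3)$ therefore jumps at $\mu=2+2/r$.}

For (i), assume $a_1\le a_2$. An irreducible pair of projections $(q_1,q_2)$ is either scalar, or the $2\times2$ pair $\theta_t$ in which $q_1q_2q_1$ has the eigenvalue $t\in(0,1)$ \cite{Halmos}. The limits are $\theta_0=(1,0)\oplus(0,1)$ and $\theta_1=(1,1)\oplus(0,0)$. For any pair, $\spec f(q_1,q_2)$ is the union of the spectra in the irreducible representations of the $C^*$-algebra that it generates. For $0<t<1$, these include $\theta_t$ exactly when $t\in\spec q_1q_2q_1$.

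Consider the star with two colours and equal weights $s$. As $s$ goes from $0$ to $\infty$, $\|P_1^FP_2^FP_1^F\|$ varies continuously from $t_+$ to $1$, by (\ref{mono}) and (\ref{model}). Together with (\ref{wachter}), this shows that $\Sigma_2$ contains $\spec f(\theta_t)$ for all $t\in[t_-,1]$. In particular $\Sigma_2\ne\Sigma_1$ for $f=x_1x_2x_1$. The set $\Sigma_2$ also contains $f(0,1)$, which comes from the free pair if $a_1<a_2$ and from $\theta_0$ otherwise. Conversely, for any tree,
\[
P_1^FP_2^FP_1^F\ge P_1^F(p_2\otimes1)P_1^F\ge t_-P_1^F .
\]
The second inequality is (\ref{mono}), for the polynomial $x_1x_2x_1-t_-x_1$ and the forest left after deleting the series of colour 2. It excludes $\theta_t$ for $t<t_-$, and $(1,0)$ if $t_->0$. No new representation can occur, which proves (i).

For (ii), we construct a triple of subspaces that needs $r$ edges, and then a polynomial that detects it. Write $r=m+n_1+n_2$, with $m\ge1$ and $(n_1,n_2)$ equal to $(m-1,m-1)$, $(m-1,m)$ or $(m,m)$. With orthonormal vectors $e_t,e_t'$, set $v=(e_1+\dots+e_m)/\sqrt m$ and
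\begin{eqnarray*}
L_1&=&{\rm span}\{e_t+(t-1)e_t':\ 1\le t\le n_1\},\\
L_2&=&{\rm span}\{e_t:\ m-n_2<t\le m\},\\
L_3&=&\C v .
\end{eqnarray*}
Let $\ell$ be the corresponding projections on $L=L_1+L_2+L_3$. Up to a zero summand, $\ell$ is a limit of triples attached to a tree with $r$ edges. Indeed, join one series of colour 3 to $m$ dates, and attach $n_1$ leaves of colour 1 and $n_2$ leaves of colour 2. Give the leaf of colour 1 at date $t\ge2$ the weight $1/(t-1)$, and all other edges a common weight tending to infinity. Note that $L_2+L_3=\C^m$, the span of the $e_t$, and that $v\in L_1+L_2$ since $r\ge2$.

The triple $\ell$ is irreducible. An operator that commutes with it commutes with the projection onto $\C^m$, and hence with the compression of $\ell_1$ to $\C^m$. That compression is diagonal with distinct entries, so the operator is diagonal on $\C^m$. It preserves $\C v$, so it is scalar on $\C^m$, and therefore on $L=\C^m+\ell_1\C^m$.

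Let ${\mathcal C}$ be the set of triples $(\ell_1',\ell_2',\ell_3')$ attached to trees with fewer than $r$ edges, together with their limits. There are finitely many shapes, so ${\mathcal C}$ is compact. We claim that $\ell$ is not a direct summand of any $\ell'\in{\mathcal C}$. Suppose it is, and let $I$ and $J_i$ be the dates and the series of colour $i$ of the shape of $\ell'$. Then $\ell_i'$ has rank $|J_i|$, and its range lies in $\C^I\oplus\C^{J_i}$. The ranks give $\sum|J_i|\ge n_1+n_2+1$. Since $v\in L_3\cap(L_1+L_2)$, the vector $v$ lies in $\C^I$. A vector of $L_2+L_3$ with no component on $\C^I$ lies in $\C^{J_2}\oplus\C^{J_3}$, so it is orthogonal to $L_1$ and to $v$. As $n_1\ge m-1$, it must vanish. Hence $|I|\ge m$, and the shape has at least $m+n_1+n_2=r$ edges, a contradiction.

On the universal $C^*$-algebra of three projections, the state defined by $(\ell,v)$ is pure. The vector states of the triples in ${\mathcal C}$ form a compact set. This set does not contain our state, by the claim and the uniqueness of cyclic representations. By Milman's theorem, neither does its closed convex hull. The Hahn-Banach theorem then gives a self-adjoint polynomial $h$ with
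\be\label{sep}
\langle v,h(\ell)v\rangle=1,\qquad h(\ell')\le0\quad\mbox{for all }\ell'\in{\mathcal C}.
\ee

It remains to transfer (\ref{sep}) to the operators (\ref{model}). For any triple $\ell'$ and any word $w$, expanding (\ref{model}) gives
\[
\widehat V^*w(P^{\ell'})\widehat V=c_w\,w(\ell')+\mbox{shorter words in }\ell',
\]
with coefficients that do not depend on $\ell'$. The number $c_w$ is a product of inner products $\langle\Omega,\xi_i\rangle$ and $\langle\xi_i,\xi_j\rangle$, all of which are positive. By induction on the degree, there is a polynomial $\tilde h$, which we may take self-adjoint, such that $\widehat V^*\tilde h(P^{\ell'})\widehat V=h(\ell')$ for every $\ell'$.

Next we penalize vectors that leave the range of $E=\widehat V\widehat V^*$. The projection $p_{12}=p_1\vee p_2$ is free from $p_3$, and $\tau(p_{12})+a_3<1$. By (\ref{wachter}), $\|p_{12}p_3\|<1$, so the sum $p_{12}\cH+p_3\cH$ is direct and closed. It does not contain $\Omega$, because $\tau(p_{12}\vee p_3)<1$. The spaces $p_{12}\cH+\C\Omega$ and $p_3\cH+\C\Omega$ thus have a closed sum and intersect in $\C\Omega$. Their projections $\Pi$ and $\Pi'$ therefore satisfy
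\[
(1-\Pi)+(1-\Pi')\ge c_0(1-\Omega\Omega^*)
\]
for some $c_0>0$. For every $\ell'$, we have $P_1^{\ell'}\vee P_2^{\ell'}\le\Pi\otimes1$ and $P_3^{\ell'}\le\Pi'\otimes1$. The polynomials
\[
u_n=1-x_3+\left(1-\frac{x_1+x_2}2\right)^n
\]
consequently obey $u_n(P^{\ell'})\ge c_0(1-E)$, for all $n$ and $\ell'$. On the other hand, $\Omega\otimes v$ lies in $\ran P_3^\ell$ and in $\ran P_1^\ell+\ran P_2^\ell$. The expectation of $u_n(P^\ell)$ in this vector therefore tends to zero as $n\to\infty$.

Take $f=\tilde h-Mu_n$, and let $C_0$ bound the norm of $\tilde h$ on all triples of projections. Let $\ell'\in{\mathcal C}$, let $\zeta$ be a unit vector, and put $\eta=\|(1-E)\zeta\|$. By (\ref{sep}),
\[
\langle\zeta,f(P^{\ell'})\zeta\rangle\le3C_0\eta-Mc_0\eta^2\le\frac{9C_0^2}{4Mc_0}.
\]
With $M=9C_0^2/c_0$, this gives $\max\Sigma_{r-1}\le1/4$ for every $n$. For $n$ large, the vector $\Omega\otimes v$ gives $\max\Sigma_r\ge3/4$. \eop

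To conclude, for {\sc iid} data with tail index $\mu>2$, whitening removes the transition at $\mu=4$ from the limiting spectrum of every polynomial. The only possible transitions are at $\mu=3,\,8/3,\,5/2,\dots$, where trees with two, three, four,\dots\ large entries first occur. Between them the spectrum has a deterministic limit, described by (\ref{model}), although the eigenvalue density is always the free one. For three data sets with $a_1+a_2+a_3<1$, all these transitions take place, so the limiting norms form a strictly increasing sequence of $C^*$-norms on the algebra of three projections. We have not addressed the fluctuations of the extreme eigenvalues around their limits, nor the case $\mu\le2$, where the large entries no longer split into trees of bounded size.

\end{document}
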